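# AutL: A polynomial-size strongly coherent layer for propositional requirements with a known solution

Claude

*Autonomous unpublished manuscript*

**Keywords:** Machine learning with requirements; Neuro-symbolic AI; Strong coherence; Autarkies

## Abstract

The CCN⁺ framework makes the predictions of a neural network satisfy a set of propositional clauses. Its main theorem gives *strong coherence*, meaning that the head of each rule scores at least as high as its body. However, the layer can have exponential size, and the guarantee covers only a weakened, saturated form of the rules, for one ordering of the labels. In this paper, we remove these restrictions. We assume that unit clauses have been propagated away and that one satisfying assignment is known, such as the ground truth of a compliant training example. For $n$ labels and clauses of total length $L$, we build a layer with $O(nL)$ min, max and negation gates that is strongly coherent with the clauses themselves, for every choice of head. The layer is 1-Lipschitz in the sup norm and keeps compliant predictions. It moves an output at most twice as far as the nearest strongly coherent output. No continuous layer improves this factor in general, and no polynomial-size layer does unless NP ⊆ P/poly. When only the heads chosen by CCN⁺ are wanted, and CCN⁺ derives no unit clause, we remove saturation with factor $n+1$. We show that $(n-1)/3$ can then be unavoidable for continuous layers.

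## 1. Introduction

Multi-label classifiers are often deployed where some combinations of labels are known to be impossible. Training alone does not exclude these combinations, and several output layers have been designed to exclude them by construction [1–6]. The layers that handle arbitrary propositional requirements first compile them, by variable elimination [1,5,6], into a circuit [3], or into disjunctive normal form [4]. The result can be exponentially larger than the requirements.

Among these methods, CCN⁺, due to Giunchiglia, Tatomir, Stoian and Lukasiewicz [1], also relates the scores of different labels. It fixes a label ordering, closes the requirements under directional resolution, and reads each clause as a rule for its highest label. Theorem 1 of [1] states that the predictions satisfy the requirements. Theorem 2 of [1] adds strong coherence, provided that the rules are first *saturated* by adding literals to their bodies. This weakens the guarantee. In Example 5 of [1], the requirement is $A_3\to A$, and yet $A_3$ scores 0.9 while $A$ scores 0.8.

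In this paper, we prove a stronger conclusion for a layer of polynomial size. The key observation is that the problem becomes easier if strong coherence is demanded for *all* heads of each clause. The level sets of the output must then be *autarkies*, and any satisfying assignment can be used to complete an autarky. We call the resulting layer the *autarky layer* (AutL). It needs one satisfying assignment in advance. This cannot be avoided, since one evaluation of any compliant layer produces such an assignment.

Our contributions, for clauses with at least two literals, are the following.

- Given one satisfying assignment, AutL has $O(nL)$ gates and uses no resolution, saturation or ordering. It is strongly coherent for all heads. It is also 1-Lipschitz, keeps compliant predictions, and is within a factor 2 of the smallest possible correction in the sup norm (Theorem 1). It comes with a loss whose gradients agree with the ground truth (Theorem 2).
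- For any chosen rules with non-empty bodies, a second layer makes a compliant model strongly coherent without changing its predictions (Theorem 3). On top of CCN⁺, when no unit clause is derived, it is within a factor $n+1$ of the smallest correction.
- For continuous layers, the first factor is optimal and the second is optimal up to a constant (Theorem 4). For polynomial-size layers, the factor 2 is optimal unless NP ⊆ P/poly (Theorem 5). On some requirements, CCN⁺ needs exponentially many rules under every ordering (Proposition 1).

Section 2 fixes the notation, and Section 3 presents AutL. Section 4 treats rules with chosen heads, and Section 5 proves the lower bounds. Related work and conclusions follow in Sections 6 and 7.

## 2. Preliminaries and notation

Let $\mathcal A$ be a set of $n$ labels. A *literal* is a label or its negation, with $\neg\neg A=A$. A *partial assignment* is a set of literals with no complementary pair. It is *total* if it has $n$ elements. The requirements are a non-empty set $\Pi$ of clauses of total length $L$, and no label occurs twice in a clause. We identify a clause with its set of literals. A *solution* of $\Pi$ is a total assignment that meets every clause.

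We assume that $\Pi$ has a solution and that **each clause has at least two literals**. For a general satisfiable set, one first runs unit propagation and gives the forced labels constant scores. Our statements then concern the remaining clauses.

**Outputs.** We rescale the scores $h_A\in[0,1]$ of a network, with threshold $1/2$, to $u_A=2h_A-1$, and put $u_{\neg A}=-u_A$. An *output* is a vector $u\in[-1,1]^n$. Its *prediction* and its *level sets* are

$$P(u)=\{l:u_l>0\},\qquad T_t(u)=\{l:u_l\ge t\}\quad(t>0).$$

These are partial assignments, and the level sets determine $u$. An output is *decided* if no coordinate is 0, which [1] assumes of all network outputs. It is *coherent* if $P(u)$ is a solution.

**Rules.** A clause $c$ and a literal $l\in c$ give the *rule* $r$ with $head(r)=l$ and $body(r)=\{\neg l':l'\in c\setminus\{l\}\}$. Following [1], $u$ is *strongly coherent* with $r$ if

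$$u_{head(r)}\ \ge\ \min_{b\in body(r)}u_b. \tag{1}$$

For a set $\mathcal R$ of rules, $S(\mathcal R)$ is the closed set of outputs that satisfy (1) for all $r\in\mathcal R$. We write $S(\Pi)$ when $\mathcal R$ consists of all rules of all clauses of $\Pi$.

**Ratio.** A constant layer can be coherent and strongly coherent, so we also measure how much a layer changes its input. A map $G$ has *ratio* $\rho$ for a set $S$ of outputs if, for every decided $u$,

$$G(u)\in S\qquad\text{and}\qquad \|G(u)-u\|_\infty\le\rho\,\min_{w\in S}\|w-u\|_\infty .$$

Suppose that $G$ maps into $S$, fixes every point of $S$, and is $K$-Lipschitz in the sup norm. Then $G$ has ratio $K+1$, because for $w\in S$,

$$\|G(u)-u\|_\infty\le\|G(u)-G(w)\|_\infty+\|w-u\|_\infty\le(K+1)\|w-u\|_\infty. \tag{2}$$

**CCN⁺.** Given an ordering $\lambda$, directional resolution [7] visits the labels from highest to lowest. At label $A$, it removes the current clauses in which $A$ occurs and adds their non-tautological resolvents on $A$. The removed clauses become the rules $\mathcal R_A^+$ with head $A$ and the rules $\mathcal R_A^-$ with head $\neg A$. Let $\mathcal R_\lambda$ be the set of all these rules. From lowest to highest label, CCN⁺ computes

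$$\mathrm{ReqL}_A=\min(\max(u_A,b_A^+),b_A^-),\qquad b_A^\pm=\pm\max_{r\in\mathcal R_A^\pm}\ \min_{b\in body(r)}\mathrm{ReqL}_b, \tag{3}$$

where $\max\emptyset=-1$ and $\min\emptyset=1$. By Theorem 1 of [1], $\mathrm{ReqL}(u)$ is coherent for decided $u$.

## 3. The autarky layer (AutL)

A partial assignment $\varphi$ is an *autarky* for a clause $c$ if, whenever it contains the negation of a literal of $c$, it also meets $c$ [8]. An autarky for every clause of $\Pi$ is simply called an autarky. The empty set is an autarky, and the total autarkies are exactly the solutions. We first illustrate their role on one requirement.

### 3.1. Basic case

Let $\Pi=\{\neg A_1\vee A_2\}$. Both rules of this clause say $u_{A_1}\le u_{A_2}$.

For $u=(0.8,0.2)$, the levels in $(0,0.2]$ give the autarky $\{A_1,A_2\}$. The levels in $(0.2,0.8]$ give $\{A_1\}$, which is not an autarky. If we replace each level set by the largest autarky inside it, we obtain the strongly coherent output $(0.2,0.2)$.

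For $u=(0.8,-0.2)$, no level set contains a non-empty autarky. The same step returns $(0,0)$, which is not decided. We therefore complete it with a known solution, say $\{A_1,A_2\}$, at the lowest confidence occurring in $u$. This gives $(0.2,0.2)$ again. We now show that these two steps work for every $\Pi$.

### 3.2. General case

#### 3.2.1. Requirements layer

A partial assignment $\varphi$ *respects* a rule $r$ if both of the following hold:

- (a) if $body(r)\subseteq\varphi$, then $head(r)\in\varphi$;
- (b) if $\neg head(r)\in\varphi$, then $\neg b\in\varphi$ for some $b\in body(r)$.

**Lemma 1.** *An output satisfies (1) for a rule with non-empty body if and only if all its level sets respect the rule. It satisfies (1) for all rules of a clause $c$ with $|c|\ge2$ if and only if all its level sets are autarkies for $c$.*

*Proof.* Let $\alpha$ and $\beta$ be the left and right sides of (1). At level $t$, condition (a) says that $\beta\ge t$ implies $\alpha\ge t$. Condition (b) says that $\alpha\le-t$ implies $\beta\le-t$. Both hold if $\alpha\ge\beta$. Suppose $\alpha<\beta$. If $\beta>0$, then (a) fails at $t=\beta$. Otherwise $\alpha<0$, and (b) fails at $t=-\alpha$.

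For the second statement, condition (b) for all heads of $c$ says exactly that $\varphi$ is an autarky for $c$. This also implies (a). Indeed, an autarky containing the non-empty body meets $c$, and it can meet $c$ only in the head. □

For a partial assignment $\varphi$ and a total assignment $Y$, define the total assignment

$$\varphi\circ Y=\varphi\cup\{l\in Y:\neg l\notin\varphi\}.$$

The next lemma collects known facts (see [8–11]), which we prove for completeness.

**Lemma 2.**

1. *Every partial assignment $T$ contains a largest autarky, denoted $\mathrm{Aut}(T)$.*
2. *If $\varphi$ is an autarky and $Y$ is a solution, then $\varphi\circ Y$ is a solution.*
3. *An autarky for two clauses is an autarky for their resolvent.*

*Proof.* 1. The union of all autarkies inside $T$ is a partial assignment and satisfies the definition.

2. Each clause $c$ has a literal $l\in Y$. Either $l\in\varphi\circ Y$, or $\neg l\in\varphi$, in which case $\varphi$ meets $c$.

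3. Let $c$ be the resolvent of $c_1\ni p$ and $c_2\ni\neg p$, and let $\neg l\in\varphi$ with $l\in c$. By symmetry, assume $l\in c_1$, so that $\varphi$ meets $c_1$. If it does so outside $p$, it meets $c$. Otherwise $p\in\varphi$. Then $\varphi$ meets $c_2$, necessarily outside $\neg p$, and so it meets $c$. □

We now define the layer. Fix a solution $Y$, called the *reference*. For each of the $2n$ literals, let

$$\kappa^0_l=u_l,\qquad \kappa^{k+1}_l=\min\Big(\kappa^k_l,\ \min_{c\in\Pi:\ \neg l\in c}\ \max_{l'\in c}\kappa^k_{l'}\Big). \tag{4}$$

Put $\kappa=\kappa^n$ and $\mu=\min_A\max(u_A,-u_A)$. Note that $\kappa_{\neg l}$ need not equal $-\kappa_l$. The output $v=\mathrm{AutL}^Y(u)$ is given by

$$v_l=\min\big(\max(\kappa_l,\mu),\,-\kappa_{\neg l}\big),\qquad v_{\neg l}=-v_l\qquad(l\in Y). \tag{5}$$

**Lemma 3.** *For every output $u$,*

$$T_t(v)=\begin{cases}\mathrm{Aut}(T_t(u))&\text{if }t>\mu,\\ \mathrm{Aut}(P(u))\circ Y&\text{if }0<t\le\mu.\end{cases}$$

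*Moreover, $\kappa_l\le v_l$ for every literal $l$.*

*Proof.* Fix $t>0$ and let $\varphi_k=\{l:\kappa^k_l\ge t\}$. Then $\varphi_0=T_t(u)$, and by (4),

$$\varphi_{k+1}=\{l\in\varphi_k:\text{every clause containing }\neg l\text{ meets }\varphi_k\}. \tag{6}$$

By induction, every autarky inside $\varphi_0$ lies inside every $\varphi_k$. The sequence is decreasing and $|\varphi_0|\le n$, so $\varphi_{n+1}=\varphi_n$. This equality says that $\varphi_n$ is an autarky. Hence

$$\{l:\kappa_l\ge t\}=\mathrm{Aut}(T_t(u)). \tag{7}$$

By (4), we have $\kappa_l\le u_l$, and thus $\kappa_l\le-\kappa_{\neg l}$. Also, each $\kappa_l$ equals $\pm u_A$ for some label $A$, so $|\kappa_l|\ge\mu$. For $l\in Y$, formula (5) therefore has three cases:

1. if $\kappa_l>0$, then $v_l=\kappa_l$;
2. if $\kappa_{\neg l}>0$, then $v_{\neg l}=\kappa_{\neg l}$;
3. otherwise $\kappa_l,\kappa_{\neg l}\le-\mu$, and $v_l=\mu$.

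In each case, $\kappa_l\le v_l$ and $\kappa_{\neg l}\le v_{\neg l}$. For $t>\mu$, the third case contributes nothing to $T_t(v)$, and (7) gives the claim. For $0<t\le\mu$, we have $T_t(u)=P(u)$. By (7), the first two cases contribute $\mathrm{Aut}(P(u))$, and the third contributes the literals of $Y$ on the remaining labels. □

**Example 1.** Take Example 4 of [1], where $\Pi=\{A_1\vee\neg A_2\vee\neg A,\ \neg A_3\vee A\}$. On our scale, the network's output on $(A_1,A_2,A_3,A)$ is $u=(-0.2,0.6,0.8,0.4)$. With or without saturation, CCN⁺ returns $(0.6,0.6,0.8,0.6)$. This is at distance 0.8 from $u$ and violates (1) for $A_3\to A$. Here $\mathrm{Aut}(P(u))=\emptyset$, so with the all-positive reference, AutL returns $(0.2,0.2,0.2,0.2)$. This has the same prediction, is at distance 0.6 from $u$, and satisfies (1) for all five rules.

**Theorem 1.** *Let $\Pi$ be a set of clauses over $n$ labels, of total length $L$, each with at least two literals. Let $Y$ be a solution. Then $\mathrm{AutL}^Y$ is a circuit of $O(nL)$ binary min, binary max and negation gates, constructible from $\Pi$ and $Y$ in polynomial time. For every output $u$, with $v=\mathrm{AutL}^Y(u)$, the following hold.*

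1. *If $u$ is decided, then $v$ is coherent.*
2. *The output $v$ satisfies (1) for every rule of every clause of $\Pi$. The same holds for every clause with at least two literals that is derivable from $\Pi$ by resolution.*
3. *If $u$ is coherent, then $P(v)=P(u)$. If $u\in S(\Pi)$, then $v=u$. If $u$ is decided, then $P(u)\cap Y\subseteq P(v)$.*
4. *The layer is 1-Lipschitz in the sup norm and has ratio 2 for $S(\Pi)$.*

*Items 1–4 remain true if the solution $Y$ is chosen as an arbitrary function of $P(u)$.*

*Proof.* One round of (4) takes at most $L$ gates for the maxima of the clauses and at most $L$ gates for the minima. There are $n$ rounds, and everything else takes $O(n)$ gates.

1. If $u$ is decided, then $\mu>0$. By Lemma 3, $P(v)=\mathrm{Aut}(P(u))\circ Y$, which is a solution by Lemma 2(2).

2. By Lemmas 3 and 2(2), all level sets of $v$ are autarkies. By Lemma 2(3), they are also autarkies for all derivable clauses. Lemma 1 gives the claim.

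3. If $u$ is coherent, then $P(u)$ is a total autarky, so $\mathrm{Aut}(P(u))\circ Y=P(u)$.

   If $u\in S(\Pi)$, its level sets are autarkies by Lemma 1. Hence $T_t(v)=T_t(u)$ for $t>\mu$. For $0<t\le\mu$, the set $T_t(u)=P(u)$ is a total autarky, and again $T_t(v)=T_t(u)$. Thus $v=u$.

   Finally, if $l\in P(u)\cap Y$, then $\neg l\notin\mathrm{Aut}(P(u))$, so $l\in\mathrm{Aut}(P(u))\circ Y$.

4. Minima, maxima and negations of 1-Lipschitz functions are 1-Lipschitz. The ratio follows from items 2 and 3 and inequality (2).

Now let $Y$ depend on $P(u)$. Items 1–3 and the ratio bound concern one input at a time and hold for every reference, so they are unaffected. If $u$ is not decided, then $\mu=0$, and by Lemma 3, $v$ does not depend on $Y$. On each closed orthant, the map therefore coincides with $\mathrm{AutL}^Y$ for one fixed $Y$. Cutting a segment at the coordinate hyperplanes and summing over the pieces shows that the map is 1-Lipschitz. □

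Saturation only enlarges bodies, which can only lower the right side of (1). Hence item 2 implies the conclusion of Theorem 2 of [1] simultaneously for all orderings that derive no unit clause. If $\Pi$ entails no literal, this covers every ordering.

The last sentence of the theorem allows any deterministic discrete repair of $P(u)$ to supply the reference. For example, one can run a solver for a bounded number of steps and fall back on a stored solution. When CCN⁺ is affordable, its predictions can be kept exactly.

**Corollary 1.1.** *If $u$ is decided and $Y=P(\mathrm{ReqL}(u))$, then $P(\mathrm{AutL}^Y(u))=Y$. This reference depends only on $P(u)$.*

*Proof.* The second claim holds because taking signs commutes with the gates in (3). Suppose that the solution $Z=P(\mathrm{AutL}^Y(u))$ differs from $Y$. Let $l\in Y\setminus Z$ have the lowest label. By item 3, $l\notin P(u)$, so CCN⁺ has changed the sign of this label. By (3), some rule of $\mathcal R_\lambda$ with head $l$ has its body in $Y$. That body uses only lower labels, so it also lies in $Z$. Since $\Pi$ entails the rule, $l\in Z$, a contradiction. □

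#### 3.2.2. Requirements loss

As observed in [1,2], cross-entropy applied after such a layer can push a score away from its ground truth. We borrow their remedy of masking by the ground truth. Let the ground truth be a solution $Z$. Set $\omega^0_l=u_l$ for $l\in Z$, and $\omega^0_l=-1$ otherwise. Obtain $\omega$ by $n$ rounds of the recursion in (4), and define

$$\mathrm{AutLoss}(u)=-\sum_{l\in Z}\ln\frac{1+\omega_l}{2}.$$

**Theorem 2.** *Let $Z$ be a solution. On $(-1,1)^n$, AutLoss is finite, non-increasing in $u_A$ if $A\in Z$, and non-decreasing in $u_A$ if $\neg A\in Z$. For every reference $Y$, it is at least the binary cross-entropy of $\mathrm{AutL}^Y(u)$ against $Z$, with equality if $P(u)=Z$.*

*Proof.* Every clause meets $Z$. By induction, $\omega_l\ge\min_{l'\in Z}u_{l'}>-1$ for $l\in Z$, so the loss is finite. The recursion uses only min and max, so each $\omega_l$ is a non-decreasing function of $(u_{l'})_{l'\in Z}$. This gives the monotonicity.

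Let $v=\mathrm{AutL}^Y(u)$. Its cross-entropy is $-\sum_{l\in Z}\ln((1+v_l)/2)$. From $\omega^0\le\kappa^0$ and Lemma 3, we get $\omega_l\le\kappa_l\le v_l$, which gives the bound.

If $P(u)=Z$, then $\omega^0$ and $\kappa^0$ reach any level $t>0$ on the same literals. By (6), so do $\omega$ and $\kappa$. Since $\mathrm{Aut}(Z)=Z$, every $l\in Z$ has $\kappa_l>0$, and hence $\omega_l=\kappa_l=v_l$. □

## 4. Rules with chosen heads

Imposing (1) for all heads can flatten scores that one would prefer to keep. We therefore also consider an arbitrary set $\mathcal R$ of rules with non-empty bodies. A largest subset of a level set that respects $\mathcal R$ need not exist, so we delete the offending levels instead.

Call $t>0$ *good for $u$* if $T_t(u)$ respects every rule of $\mathcal R$. Let $g_u(s)$ be the Lebesgue measure of the good levels in $(0,s]$. The *level deletion layer* is

$$\mathrm{DelL}(u)_A=\mathrm{sign}(u_A)\,g_u(|u_A|).$$

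There are at most $n$ distinct non-empty level sets. So DelL is evaluated by sorting the numbers $|u_A|$ and making at most $n$ passes over $\mathcal R$. It is linear wherever the signs and the order of the $|u_A|$ are fixed.

**Example 2** *(Example 1, cont'd).* For the CCN⁺ output $(0.6,0.6,0.8,0.6)$, the levels in $(0.6,0.8]$ give $\{A_3\}$, which does not respect $A_3\to A$. All lower levels are good, so DelL returns $(0.6,0.6,0.6,0.6)$.

**Theorem 3.** *Let $\mathcal R$ be a set of rules with non-empty bodies, and let $u,u'$ be outputs.*

1. *$\mathrm{DelL}(u)\in S(\mathcal R)$.*
2. *If $u$ is decided and $P(u)$ satisfies the clauses underlying $\mathcal R$, then $P(\mathrm{DelL}(u))=P(u)$.*
3. *$\|\mathrm{DelL}(u)-u\|_\infty\le\|u-w\|_1$ for every $w\in S(\mathcal R)$. Thus DelL fixes $S(\mathcal R)$ and has ratio $n$ for it.*
4. *$\|\mathrm{DelL}(u)-\mathrm{DelL}(u')\|_\infty\le\|u-u'\|_1$.*

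*Proof.* 1. Let $v=\mathrm{DelL}(u)$ and $t>0$. If $t>g_u(1)$, then $T_t(v)$ is empty and respects $\mathcal R$. Otherwise, since $g_u$ is continuous and non-decreasing, there is a least $s>0$ with $g_u(s)\ge t$, and $T_t(v)=T_s(u)$. For all $s'$ slightly below $s$, we have $T_{s'}(u)=T_s(u)$. If $s$ were not good, $g_u$ would be constant on an interval ending at $s$, contrary to minimality. So $T_t(v)$ respects $\mathcal R$, and Lemma 1 applies.

2. A total assignment respects a rule exactly when it satisfies its clause. Hence all levels in $(0,\min_A|u_A|]$ are good, and $g_u(|u_A|)>0$ for every $A$.

3. Let $E(u,w)=\{t>0:T_t(u)\ne T_t(w)\}$. The levels at which the two sets differ on the label $A$ have measure at most $|u_A-w_A|$. So $E(u,w)$ has measure at most $\|u-w\|_1$. If $w\in S(\mathcal R)$, then by Lemma 1, every level that is not good for $u$ lies in $E(u,w)$. This bounds $|u_A|-g_u(|u_A|)$.

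4. If $u$ and $u'$ lie in one closed orthant, the sets of levels measured by $g_u(|u_A|)$ and $g_{u'}(|u'_A|)$ differ only inside $E(u,u')$. This gives the bound. In general, cut the segment from $u$ to $u'$ at the coordinate hyperplanes and sum. □

**Corollary 3.1.** *Suppose that directional resolution along $\lambda$ derives no unit clause, and take $\mathcal R=\mathcal R_\lambda$. On decided inputs, $\mathrm{DelL}\circ\mathrm{ReqL}$ makes the same predictions as CCN⁺. It is strongly coherent with the unsaturated rules $\mathcal R_\lambda$, is $n$-Lipschitz in the sup norm, and has ratio $n+1$ for $S(\mathcal R_\lambda)$.*

*Proof.* The predictions of CCN⁺ satisfy $\Pi$, and hence all derived clauses. So the first two claims follow from Theorem 3(1,2). The map ReqL is 1-Lipschitz. It fixes each $w\in S(\mathcal R_\lambda)$, because $b_A^+\le w_A\le b_A^-$ by induction along $\lambda$. By Theorem 3(3,4), the composition fixes $S(\mathcal R_\lambda)$ and is $n$-Lipschitz. Now apply (2). □

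## 5. Lower bounds

### 5.1. Continuous layers

We use the Poincaré–Miranda theorem [12]. It states that a continuous map $f:[-a,a]^N\to\mathbb R^N$ has a zero if, for every $j$, we have $f_j\le0$ on the face $s_j=-a$ and $f_j\ge0$ on the face $s_j=a$.

**Theorem 4.** *Consider maps that are continuous on the outputs with all coordinates positive, with no restriction on size.*

1. *There is a set $\Pi$ of two clauses on three labels such that no such map has ratio below 2 for $S(\Pi)$.*
2. *For every $N\ge1$, there are a set of three-literal clauses on $n=3N+1$ labels and an ordering $\lambda$, deriving no unit clause, such that no such map has ratio below $N$ for $S(\mathcal R_\lambda)$.*

*Proof.* 1. Let $\Pi=\{\neg C\vee A\vee B,\ \neg C\vee\neg A\vee\neg B\}$, with coordinates in the order $(C,A,B)$. If $w\in S(\Pi)$ and $w_C>0$, then the autarky $T_{w_C}(w)$ meets both $A\vee B$ and $\neg A\vee\neg B$. Hence $w_Aw_B<0$.

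Suppose that $G$ has ratio $\rho<2$, and choose $0<\eta<1$ with $\rho(\frac12+\eta)<1$. Follow the segments from $(1,1,\eta)$ to $(1,\eta,\eta)$ and on to $(1,\eta,1)$. Every point of this path is within $\frac12+\eta$ of $(\frac12,\frac12,-\frac12)$ or of $(\frac12,-\frac12,\frac12)$. Both vectors lie in $S(\Pi)$, so $G$ moves every point of the path by less than 1.

It follows that $G_C>0$, and thus $G_AG_B<0$, along the whole path. At the start, $G_A>0$. At the end, $G_B>0$, and so $G_A<0$. By continuity, $G_A$ vanishes somewhere, a contradiction.

2. Order the labels, from lowest to highest, as $B_N,C_N,\dots,B_1,C_1,A_0,\dots,A_N$. Take the clauses underlying the rules

$$B_j\wedge C_j\to A_{j-1},\qquad \neg B_j\wedge\neg C_j\to\neg A_j\qquad(1\le j\le N).$$

For these rules, (1) reads

$$\min(w_{B_j},w_{C_j})\le w_{A_{j-1}},\qquad w_{A_j}\le\max(w_{B_j},w_{C_j}). \tag{8}$$

Eliminating $A_j$, for $1\le j<N$, adds the clause $\neg B_{j+1}\vee\neg C_{j+1}\vee B_j\vee C_j$. When $C_j$ is reached, it occurs in no other remaining clause, so no further resolvent arises. The other rules of $\mathcal R_\lambda$ are therefore $B_{j+1}\wedge C_{j+1}\wedge\neg B_j\to C_j$, and every positive vector satisfies (1) for them.

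For $s\in[-\frac16,\frac16]^N$, define a positive output $u(s)$ by

$$u_{A_j}=\tfrac13+\tfrac{j}{3N},\qquad u_{B_j}=m_j+s_j,\qquad u_{C_j}=m_j-s_j,$$

where $m_j$ is the midpoint of $u_{A_{j-1}}$ and $u_{A_j}$. If $|s_j|\ge\frac1{6N}$ for all $j$, then (8) holds. Hence every $u(s)$ is within $\frac1{6N}$ of $S(\mathcal R_\lambda)$.

A map $G$ of ratio below $N$ thus moves every $u(s)$ by less than $\frac16$. Then $f_j(s)=G(u(s))_{B_j}-G(u(s))_{C_j}$ is positive for $s_j=\frac16$ and negative for $s_j=-\frac16$. By the Poincaré–Miranda theorem, some $w=G(u(s))$ has $w_{B_j}=w_{C_j}$ for all $j$. Now (8) gives $w_{A_N}\le\dots\le w_{A_0}$. But $w_{A_N}>\frac23-\frac16=\frac13+\frac16>w_{A_0}$, a contradiction. □

For $N\ge3$, item 2 and inequality (2) show that no circuit of min, max and negation gates maps into $S(\mathcal R_\lambda)$ while fixing it. So Corollary 3.1 cannot be obtained with the gates of CCN⁺ alone.

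### 5.2. Layers of polynomial size

Let $\mathcal C_k$ be the set of all clauses on three distinct labels among $X_1,\dots,X_k$. Add a label $D_c$ for each $c\in\mathcal C_k$, and let $\Pi_k=\{\neg D_c\vee c:c\in\mathcal C_k\}$. This set has length $O(k^3)$, and the all-negative assignment is a solution. Let $\mathcal R_k$ contain one rule for each clause $\neg D_c\vee c$, with head in $c$.

**Theorem 5.** *Let $(G_k)$ be maps, not necessarily continuous, such that either*

1. *for some fixed $\rho<2$, each $G_k$ has ratio $\rho$ for $S(\Pi_k)$; or*
2. *each $G_k$ has ratio $2^k$ for $S(\mathcal R_k)$ and maps decided outputs to coherent ones.*

*If $P(G_k(u))$ is computed by Boolean circuits of size polynomial in $k$ and the bit length of the rational vector $u$, then NP ⊆ P/poly. If it is computed in polynomial time, then P = NP.*

*Proof.* Let $\psi\subseteq\mathcal C_k$ be an instance of 3-SAT. Put $u_{D_c}=1$ for $c\in\psi$, $u_{D_c}=-1$ otherwise, and $u_{X_i}=\eta$, where $0<\eta<1$ is chosen below. We show that $\psi$ is satisfiable if and only if $P(G_k(u))$ meets every clause of $\psi$. The "if" direction is immediate. For the converse, fix a satisfying assignment of $\psi$.

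In case 1, take a rational $\eta$ with $\rho(\frac12+\eta)<1$. Let $w_{D_c}=u_{D_c}/2$, and let $w_{X_i}=\pm\frac12$ follow the assignment. The only non-empty level set of $w$ is a solution, so $w\in S(\Pi_k)$. Also, $\|w-u\|_\infty\le\frac12+\eta$.

In case 2, take $\eta=2^{-k-2}$. Let $w_{D_c}=u_{D_c}$, and let $w_{X_i}=\pm\eta$ follow the assignment. For $c\notin\psi$, the body of its rule has value $-1$. For $c\in\psi$, the body and the head have values $\pm\eta$, and (1) could fail only if the assignment falsified $c$. So $w\in S(\mathcal R_k)$, and $\|w-u\|_\infty\le2\eta$.

In both cases, $G_k$ moves $u$ by less than 1, so $D_c\in P(G_k(u))$ for all $c\in\psi$. The set $P(G_k(u))$ is an autarky, by Lemma 1 in case 1 and by hypothesis in case 2. It therefore meets every $c\in\psi$. □

Case 2 shows that imposing all heads is essential to Theorem 1. With one head per clause, even a very large ratio is intractable for a coherent layer.

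Finally, the gain in size over CCN⁺ needs no complexity assumption.

**Proposition 1.** *For $k\ge2$, there are requirements of length $O(k^5)$, with no unit clause and with the all-negative solution, such that $|\mathcal R_\lambda|\ge2^{\Omega(k)}$ for every ordering $\lambda$.*

*Proof.* The pigeonhole formula $\mathrm{PHP}_k$ has labels $Q_{ij}$ for $i\le k+1$ and $j\le k$. Its clauses are $\bigvee_jQ_{ij}$ and $\neg Q_{ij}\vee\neg Q_{i'j}$ for $i\ne i'$. Haken [13] proved that its resolution refutations have $2^{\Omega(k)}$ clauses.

Let $\Pi$ consist of the non-tautological clauses $c\cup\{\neg A\}$, for $c\in\mathrm{PHP}_k$ and all labels $A$. Its only solution is the all-negative one. Let $Q_{ij}$ be the lowest label. Directional resolution must derive $\neg Q_{ij}$, since otherwise (3) would leave a positive score of $Q_{ij}$ positive, contradicting Theorem 1 of [1]. Every clause of the derivation becomes a rule, so the derivation has at most $|\mathcal R_\lambda|$ clauses.

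Set $Q_{ij}$ to true, and set the other labels of row $i$ and column $j$ to false. Each clause of $\Pi$ is then satisfied or contains a clause of a copy of $\mathrm{PHP}_{k-1}$, while $\neg Q_{ij}$ becomes empty. Restricting variables and strengthening axioms do not lengthen resolution derivations. So $\mathrm{PHP}_{k-1}$ has a refutation with at most $|\mathcal R_\lambda|$ clauses. □

## 6. Related work

The closest work is CCN⁺ [1], which extends [2] and supplies the notion of strong coherence. Semantic probabilistic layers [3] and MultiplexNet [4] also guarantee compliant predictions, through representations of exponential worst-case size. More recently, Casper [6] combined resolution with Euclidean projections for categorical variables. It projects one variable at a time, and its compilation bound is exponential in an induced width. The Disjunctive Refinement Layer [5] handles disjunctions of linear inequalities and can therefore express (1). Its variable elimination may produce non-polynomially many constraints, and its optimality is coordinate by coordinate along an ordering. By comparison, the size bound of Theorem 1 has no width parameter, and its distance bound concerns the whole output.

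Other methods avoid compilation. Iterative Local Refinement [14] combines minimal corrections for single fuzzy connectives, but it may fail to satisfy a general formula. Checking a prediction and calling a fallback on failure (see, e.g., [15]) gives coherence, though by itself it gives neither (1) nor a bound on the change of the scores.

Autarkies are due to Monien and Speckenmeyer [8], and Kullmann [9] developed their composition and their relation to resolution. Marek and Truszczyński [10] connected them with three-valued logic and showed that autarkies inside a given total assignment can be found in polynomial time (see also [11]). Recursion (4) runs this known kind of pruning at all levels at once. The formula for DelL is modelled on the Lovász extension [16], and the sets defined by (1) are closely related to signed tropical halfspaces [17]. What this paper adds is the link between autarkies and strong coherence, the two layers, and the matching bounds on their ratios.

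## 7. Conclusions

Given one solution, and after unit propagation, propositional requirements can be enforced with strong coherence by a 1-Lipschitz layer of polynomial size. Its correction is within a factor 2 of the smallest one in the sup norm. This factor is optimal for continuous layers and, unless NP ⊆ P/poly, for polynomial-size layers. For the rules of CCN⁺, when none has an empty body, the best worst-case factor of a continuous layer is $\Theta(n)$.

These guarantees concern scores. They do not bound the number of changed labels, which can be large when the reference is poor and the output is far from $S(\Pi)$. We report no experiments and make no claim about predictive accuracy. Measuring how the choice of reference affects accuracy is left for future work.
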